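# Limits of Significance Testing from Ward's Dendrogram in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Significance tests for hierarchical clustering, such as the SHC procedure of Kimes, Liu, Hayes and Marron, compare statistics of an observed dendrogram with those of dendrograms simulated from one Gaussian. We bound the power that any such statistic can have under Ward's linkage. Take $N$ observations from the balanced mixture of $\mathcal N(\pm\mu,I_p)$, with $p/N^3\to\infty$, and let $\theta=\|\mu\|^2/\sqrt p$. If $\theta$ is below $N^{-1/4}$ by a polylogarithmic factor, the entire dendrogram is indistinguishable in total variation from that of a single Gaussian. This holds even though the data permit exact recovery of all labels at $\theta\asymp\sqrt{\log N/N}$. The bound persists if the norms of the observations are also reported, or if the observations are scaled to unit length before clustering. In these two settings the exponent $1/4$ is sharp: against a spherical null with known, matched variance, a test using the lowest merges attains it up to logarithms.

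## 1 INTRODUCTION

Hierarchical clustering summarizes a dataset by a dendrogram, and in genomics and elsewhere this summary is often the main evidence offered for the existence of subpopulations. Kimes et al. (2014) introduced Significance of Hierarchical Clustering (SHC) to assess that evidence. At each node, SHC compares the linkage value or the 2-means cluster index with its distribution under a fitted Gaussian. For Ward's linkage and a mixture of two spherical Gaussians, their Theorem 2 gives conditions under which the $p$-value at the root tends to zero as the dimension and sample size grow.

When the two variances are equal, that theorem places no explicit lower bound on the separation. We ask how small the separation can be, and whether a better index, or one combining many nodes, could be as sensitive as a test that sees the data.

For a balanced mixture with $p\gg N^3$, it cannot. Ignoring logarithms, the data reveal the mixture at squared separation $p^{1/2}N^{-1/2}$, while every test based on Ward's dendrogram needs $p^{1/2}N^{-1/4}$. In this sense, a dendrogram of $N$ observations is worth at most about $\sqrt N$ raw observations. We also give a matching test for two versions of the dendrogram.

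Most theory for Ward's linkage gives sufficient conditions for recovering clusters (Großwendt et al., 2019; Zhao et al., 2020; Egashira et al., 2024). Borysov et al. (2014) and Even et al. (2024) treat other linkages. Negative results are known for particular procedures, including the SigClust test of Liu et al. (2008) (see Chakravarti et al., 2019) and Lloyd's algorithm (Lederman et al., 2026). The exact recovery threshold for the full data is due to Ndaoud (2022). We know of no earlier lower bound for arbitrary functions of Ward's dendrogram beyond the one inherited from the full data.

The closest analogue is the work of Bhattacharya (2020), in which the rate $N^{-1/4}$ appears for nearest-neighbor two-sample tests in fixed dimension. Our proof treats Ward's algorithm as an adaptive sequence of queries to a spiked matrix, a viewpoint used for eigenvector algorithms by Simchowitz et al. (2018). We also borrow two devices from selective inference: the description of a merge history by inequalities on unmerged pairs (Gao et al., 2024), and logistic randomization (Tian and Taylor, 2018).

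Section 2 sets out the model. Section 3 describes the test and the query schemes used in the lower bound. Section 4 states the results, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2 CLUSTERING AND SIGNIFICANCE

### 2.1 Ward's Linkage

Ward's method repeatedly merges the two clusters $A,B$, of sizes $a,b$, that minimize $\frac{ab}{a+b}\|\bar X_A-\bar X_B\|^2$. Let $G$ be the Gram matrix. Rescaling $G$ or adding a multiple of the identity only changes the units of height. Put
$$e_A=1_A/\sqrt a,\qquad M_A=e_A^TGe_A,\qquad Y_{AB}=e_A^TGe_B,\qquad d_i=G_{ii}.$$
The cost of merging $A$ and $B$ is $(bM_A+aM_B-2\sqrt{ab}\,Y_{AB})/(a+b)$.

Merge heights are nondecreasing, so we treat height $h$ as time. A cluster is *alive* from its formation until it merges. With $x_A(h)=M_A-h$, two alive clusters merge when the decreasing threshold
$$t_{AB}(h)=\frac{b\,x_A(h)+a\,x_B(h)}{2\sqrt{ab}}\tag{1}$$
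reaches $Y_{AB}$. At that moment
$$x_{A\cup B}=x_A+x_B.\tag{2}$$
All thresholds are therefore determined by the diagonal $d$ and the earlier merges and heights.

We study three summaries of the data:

- $\mathcal T$, the dendrogram with its leaf labels and all heights;
- $\mathcal T^+$, which is $\mathcal T$ together with the norms $\|X_i\|$;
- $\mathcal T^\circ$, the dendrogram of the unit vectors $X_i/\|X_i\|$.

The sum of squares within a cluster is the sum of the merge costs inside it. Hence $\mathcal T$ determines both SHC indices at every node.

### 2.2 The Testing Problem

Let $X_i=z_i\mu+g_i$ for $i\le N$, where $g_i\sim\mathcal N(0,I_p)$ and all variables are independent. Put $\theta=\|\mu\|^2/\sqrt p$.

Under $P_{\rm mix}$ the $z_i$ are uniform signs. Under $P_{\rm fit}$ they are standard normal, which gives the Gaussian with the mean and covariance of the mixture. This is the population version of the null in Theorem 2 of Kimes et al. Under $P_0$ the observations are $\mathcal N(0,\bar\sigma^2I_p)$ with $\bar\sigma^2=1+\|\mu\|^2/p$, so all three laws have the same total variance.

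For $\mathcal T$ and $\mathcal T^+$ we take $G=(XX^T/\bar\sigma^2-pI)/\sqrt p$. For $\mathcal T^\circ$ we take $G_{ij}=\sqrt p\,\cos(X_i,X_j)$ for $i\ne j$, and $d=0$.

Throughout, $\Lambda=10\sqrt{\log N}$, and $\phi,\Phi,\bar\Phi$ are the standard normal density, distribution function and upper tail. We write $f\lesssim g$ if $f\le(\log N)^Cg$ for a constant $C$ and all large $N$. "With high probability" means with probability tending to one.

## 3 METHODOLOGY

### 3.1 A Test at the Bottom of the Dendrogram

Call a merge of two singletons a *cherry*. Under $P_0$, alive singletons $i,j$ merge at rate approximately $\psi(t_{ij})$, where $\psi=\phi/\Phi$. The mixture shifts the argument by $\pm\theta$. Since $\psi$ is convex, this raises the average rate at order $\theta^2$, and we test for the excess.

Let $\beta=(8\log\log N)^{1/2}$. Divide $[-\beta,\beta]$ into $\lceil2\beta\log N\rceil$ equal bins, and assign each $i$ to the bin containing $d_i$, if there is one. A bin with midpoint $d$ is *active* at time $h$ if it holds at least $\sqrt N$ alive singletons and $x=d-h$ lies in $[3,2\Lambda]$.

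Set $w_{ij}(h)=\psi'(x)/\psi'(t_{ij}(h))$ if $i,j$ are alive singletons in the same active bin just before $h$, and $w_{ij}(h)=0$ otherwise. The statistic is
$$\Gamma=\sum_{\text{cherries }\{i,j\}}w_{ij}(h_{ij})-\int\sum_{i<j}w_{ij}(h)\,\psi(t_{ij}(h))\,dh,\tag{3}$$
where $h_{ij}$ is the height of the cherry. We reject when $\Gamma>\sqrt N\log N$. The statistic can be computed from $\mathcal T^\circ$ alone, or from $\mathcal T^+$ and $\bar\sigma$.

### 3.2 Query Schemes

For the lower bound, we rebuild the dendrogram while learning little about $G$. A *scheme* knows $d$ and maintains a partition of the indices into *units*, initially singletons. Each pair of units is *open* or *closed*, and initially all pairs are open. Let $s=1/(10\log^2N)$. Based on earlier answers, the scheme either halts or takes one of three steps.

- **Probe** an open pair $A,B$ at a level $l\le\Lambda+1$. The answer is positive if $Y_{AB}+s\zeta>l$, for a fresh standard logistic variable $\zeta$. The *weight* of the probe is $P(Z+s\zeta>l)$, where $Z\sim\mathcal N(0,1)$.
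- **Read** an open pair. This reveals $Y_{AB}$, closes the pair, and has weight 1.
- **Join** a closed pair $A,A'$ into one unit. For every other unit $B$, the pairs $(A,B)$ and $(A',B)$ must have the same status, which $(A\cup A',B)$ inherits.

A positive probe must be followed at once by a read of that pair, or by halting. For every open pair $A,B$, the probes made inside $A\times B$ must have total weight at most $1/2$.

Probes and reads are called *queries*, and a query on $A,B$ *touches* $U$ if $A\subseteq U$ or $B\subseteq U$. A scheme is *$L$-bounded* if:

- it takes at most $N^3$ steps;
- each index takes part in at most $L$ joins;
- its queries have total weight at most $LN$;
- the queries touching any one unit have total weight at most $L\sqrt N$.

## 4 THEORETICAL DEVELOPMENT

We begin with bounded schemes applied to a matrix with independent entries. Let $W$ be symmetric, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it. Write $m_A=e_A^Tz$.

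**Proposition 1.** *Let $L$ be a fixed positive power of $\log N$. There is a constant $C$ such that the following holds for $\theta\le N^{-1/4}(\log N)^{-C}$. Let $z_i=u_i\epsilon_i$, with fixed $0\le u_i\le\Lambda$ and independent uniform signs $\epsilon_i$. The transcripts of an $L$-bounded scheme under $G_{ij}=W_{ij}+\theta z_iz_j$ and under $G_{ij}=W_{ij}$ (for $i\ne j$) have total variation distance $o(1)$. Under the first law, with high probability every unit satisfies $|m_A|\le\log^2N$. Both statements are uniform in $u$ and the scheme.*

We show in the Appendix that a bounded scheme can reproduce Ward's dendrogram exactly with high probability. This gives the main result.

**Theorem 1.** *There is an absolute constant $C$ such that, if $N\to\infty$, $p/N^3\to\infty$ and*
$$\theta\le N^{-1/4}(\log N)^{-C},$$
*then the laws of $\mathcal T^+$ under $P_{\rm mix}$, $P_{\rm fit}$ and $P_0$ are within $o(1)$ of one another in total variation. The same holds for $\mathcal T$ and for $\mathcal T^\circ$.*

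**Corollary 1.** *Under these assumptions, any test based on one of the three summaries that has level $\alpha$ under $P_0$ or $P_{\rm fit}$ has power at most $\alpha+o(1)$ against $P_{\rm mix}$. In particular, SHC with either index, using empirical $p$-values from $n_{\rm sim}$ simulations of $P_{\rm fit}$ at the root, reports a significant node with probability at most $\alpha+(n_{\rm sim}+1)^{-1}+o(1)$.*

The second statement holds because the root $p$-value is uniform on its $n_{\rm sim}+1$ values under $P_{\rm fit}$, and SHC reports nothing unless it rejects at the root.

By Theorem 8 of Ndaoud (2022), a polynomial-time algorithm recovers every label in this regime once $\theta\ge(1+\epsilon)\sqrt{2\log N/N}$. So at $\theta=N^{-1/3}$, for example, the clusters can be found without a single error, yet their dendrogram has asymptotically the law of a dendrogram of noise.

The next result shows that the exponent in Theorem 1 cannot be improved for $\mathcal T^+$ or $\mathcal T^\circ$.

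**Theorem 2.** *There is an absolute constant $C$ such that the following holds if $N\to\infty$, $p/N^3\to\infty$ and*
$$N^{-1/4}(\log N)^C\le\theta\le1/\log N.$$
*The test of Section 3.1, computed from $\mathcal T^\circ$ or from $\mathcal T^+$ and $\bar\sigma$, rejects with probability tending to 0 under $P_0$ and to 1 under $P_{\rm mix}$. Given $\mathcal T^+$ and $\bar\sigma$, the law $P_{\rm fit}$ can also be distinguished from each of the other two with vanishing error.*

## 5 DISCUSSION

Theorem 1 limits every improvement of SHC that changes only the statistic of Ward's dendrogram or the rule for combining nodes. To detect weaker mixtures, a procedure must use more of the data, for example a leading eigenvector. Theorem 2 shows that, for $\mathcal T^+$ and $\mathcal T^\circ$, the lowest merges already attain the best exponent against the spherical null.

The results are asymptotic, and the powers of $\log N$ have not been optimized. They concern Ward's linkage and a balanced spherical mixture, and the statement about SHC uses the population null rather than an estimated one. The condition $p\gg N^3$ enters only through Lemma 1. For $\mathcal T$ without norms we prove only the lower bound, and we do not claim that the root statistic of SHC attains it. Smaller dimensions and other linkages remain open.

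## APPENDIX: PROOFS

We use the following published results.

**(F1)** If $p/N^3\to\infty$, a standard $N\times N$ Wishart matrix with $p$ degrees of freedom is within $o(1)$ of $pI+\sqrt p\,W$ in total variation (Jiang and Li, 2015; Bubeck et al., 2016).

**(F2)** Condition a Gaussian vector with identity covariance on a set. If the set is decreasing, every increasing function of the vector becomes stochastically smaller (Harris, 1960). If the set is convex, every unit linear functional is 1-sub-Gaussian about its mean (Ledoux, 2001).

**(F3)** The measure on $\{\pm1\}^k$ proportional to $\exp(\tau^TJ\tau/2)$, with $0\preceq J\prec I$, has covariance of operator norm at most $(1-\|J\|)^{-1}$ (Eldan et al., 2022).

**(F4)** Let a symmetric $N\times N$ matrix martingale start at zero, with increments of norm at most $K$ and predictable variation of norm at most $V$. Its norm ever exceeds $x$ with probability at most $2N\exp(-x^2/(2V+2Kx/3))$ (Tropp, 2011).

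**(F5)** For uniform signs $\epsilon_i$, matrices $K_i$ of dimensions at most $N$, and $r=\lceil\log N\rceil$, the $L^r$ norm of $\|\sum\epsilon_iK_i\|$ is at most $C\sqrt{\log N}\max(\|\sum K_iK_i^T\|,\|\sum K_i^TK_i\|)^{1/2}$ (Tropp, 2012).

**(F6)** For uniform signs and symmetric $K$ with zero diagonal, $\log Ee^{\lambda\epsilon^TK\epsilon}\le C\lambda^2\|K\|_F^2$ whenever $|\lambda|\|K\|\le c$ (Rudelson and Vershynin, 2013).

### Preliminary Lemmas

**Lemma 1.** *If $p/N^3\to\infty$ and $\theta\le1$, then $G$ is within $o(1)$ in total variation of*
$$W+\theta(zz^T-I).\tag{4}$$
*For $P_0$ the second term is omitted, and for $\mathcal T^\circ$ the diagonal is set to zero.*

*Proof.* For $P_0$ and unscaled data this is (F1). Otherwise, after a rotation, $XX^T$ is $(\|\mu\|z+g)(\|\mu\|z+g)^T$ plus an independent Wishart matrix with $p-1$ degrees of freedom, where $g\sim\mathcal N(0,I_N)$. Apply (F1), and condition on $z$ with $\|z\|^2\le2N$.

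The term $gg^T/\sqrt p$ has Frobenius norm $O_P(N/\sqrt p)$ and can be dropped. The cross term is Gaussian, with covariance of rank at most $N$ and norm $O(N/\sqrt p)$. Dropping it costs $O(N^3/p)$ in relative entropy. What remains differs from (4) by a scale factor $1+O(p^{-1/2})$ and a shift of Frobenius norm $O(N/\sqrt p)$, at cost $O(N^2/p)$.

Passing to cosines multiplies $G_{ij}$ by $[(1+d_i/\sqrt p)(1+d_j/\sqrt p)]^{-1/2}$. Given a diagonal with $\max|d_i|\le\Lambda$, this costs $O(N^2\Lambda^2/p)$. ∎

From now on we work in model (4). With high probability $|G_{ij}|\le\Lambda$ for all $i,j$, so we start the clock at $-3\Lambda$, before any merge.

**Lemma 2.** *Given $z$, $d$ and the merges up to time $h$, the blocks $G_{A\times B}$ between alive clusters are independent. Each is Gaussian conditioned on a convex decreasing set. With high probability, all pairs that are ever alive together satisfy*
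$$Y_{AB}\le\theta m_Am_B+\Lambda/2.\tag{5}$$

*Proof.* The history says that each merged pair met its threshold (1) at its merge height. It also says that every other pair $A',B'$ had $Y_{A'B'}\le t_{A'B'}$ at the last time they were alive together. These thresholds are determined by the conditioning.

Each equality involves only entries inside one alive cluster. Each inequality involves only entries inside one alive cluster or one block. This proves the first two claims. For (5), apply (F2) when a pair is first alive together, and take a union bound over at most $N^2$ pairs. ∎

Let $t^*_{AB}$ be the value of $t_{AB}$ when the first of $A,B$ dies.

**Lemma 3.** *Let $\theta=0$ and fix $d$ with $\max|d_i|\le\Lambda$. There are deterministic $T,D\lesssim1$ with the following property. Call an alive cluster exceptional at time $h$ if $x_A(h)\le1/2$ or $h\ge T$. Then, with high probability and uniformly in $d$:*

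*(a) the dendrogram has depth at most $D$;*

*(b) at most $D$ clusters are ever exceptional, and $x_A(h)\ge-D$ for all alive $A$ and $h\le T$;*

*(c) every cluster $A$ satisfies $\sum_B\bar\Phi(t^*_{AB})\le Da$, where $B$ ranges over the clusters ever alive with $A$.*

*Proof.* **Hazards.** Let $\nu_{AB}$ be the conditional law of $Y_{AB}$ when $A,B$ are first alive together. Its later conditional laws are truncations of $\nu_{AB}$. Put $H_{AB}=-\log\nu_{AB}(-\infty,t^*_{AB}]$. By Lemma 2, $\sum_BH_{AB}$ is the continuous cumulative hazard of the death of $A$, evaluated at that death. It is therefore standard exponential, and with high probability
$$\sum_BH_{AB}\le3\log N\quad\text{for all }A.\tag{6}$$

Let $\delta_{AB}\ge0$ be the decrease in the mean of $\nu_{AB}$ caused by truncation at $t^*_{AB}$. By (F2), $\nu_{AB}$ is 1-sub-Gaussian. If $H_{AB}\ge1$, this gives $\delta_{AB}\le\sqrt{2H_{AB}}$. Otherwise,
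$$\delta_{AB}\le e\,E[(Y-EY)1\{Y>t^*_{AB}\}]\le e\Lambda H_{AB}+N^{-3}.$$
Hence $\sum_B\delta_{AB}\lesssim1$ for all $A$.

**Regular merges.** Call a merge *regular* if $x_A,x_B>1/2$. For a regular merge with $r=\sqrt{a/b}\ge1$, equations (1) and (5) give $x_A/r+rx_B\le2\Lambda$. Thus $r\le4\Lambda$ and $x_A,x_B\le8\Lambda^2$.

Each regular merge multiplies size by at least $1+1/(16\Lambda^2)$, so a leaf-to-root path contains at most $D_0\lesssim1$ of them. Since $M_{A\cup B}=M_A+x_B$, a cluster built only by regular merges has $M_A\le T:=\Lambda+8\Lambda^2D_0$.

**Irregular merges.** Let $n_{\rm irr}$ count the irregular merges up to time $T$. Let $f$ be the largest number of clusters that, at one time $h\le T$, are alive, have $x\le1$, and have sizes in one dyadic interval.

The potential $\sum_{A\text{ alive}}(1-x_A)_+$ starts at zero and grows at rate at most $f\log_2(2N)$. By (2), no merge increases it, and each irregular merge lowers it by at least $1/2$. Therefore $n_{\rm irr}\lesssim f$, and $1-x_A\lesssim f$ up to time $T$.

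Consider a family of clusters attaining $f$, with sizes in $[2^j,2^{j+1})$. Its pairs have $t_{AB}\le2$. By (F2), their conditional means are at most $E\min(Z,2)=-c_0<0$.

Block sums add when clusters merge. So the conditional mean of $-\sqrt{ab}\,Y_{AB}$ is at most $\sum\sqrt{a'b'}\,\delta_{A'B'}$, summed over clusters $A'\subseteq A$ and $B'\subseteq B$ that were alive together. Sum over ordered pairs in the family and use $2\sqrt{a'b'}\le a'+b'$:
$$c_02^jf(f-1)\le\sum_{A'}a'\sum_{B'}\delta_{A'B'}\lesssim\sum_{A'}a'\le2^{j+1}\big(f(D_0+1)+n_{\rm irr}\big).$$
Here $A'$ runs over all clusters contained in members of the family. Thus $f(f-1)\lesssim f$, so $f\lesssim1$ and $n_{\rm irr}\lesssim1$.

At time $T$, each alive cluster has $x\le0$ or contains an irregular merge, so only $\lesssim1$ clusters remain. A non-root cluster that reaches $x\le1/2$ dies in an irregular merge. Parts (a) and (b) follow.

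**Part (c).** The Gaussian probability of all the inequalities on $A\times B$, including $Y_{AB}\le t^*_{AB}$, is $\exp(-\sum_{A'\subseteq A,B'\subseteq B}H_{A'B'})$. It is at most $\Phi(t^*_{AB})$, so $\bar\Phi(t^*_{AB})\le\sum H_{A'B'}$. Sum over $B$. Each $B'$ lies in $\lesssim1$ clusters, and $A$ contains fewer than $2a$ clusters, so (6) gives (c). ∎

### Proof of Proposition 1

Call a quantity *negligible* if it is at most $e^{-c\log^3N}$. There are at most $N^3$ steps, so we omit negligible additive errors. "Null" refers to $\theta=0$.

**Step 1: the likelihood of a cell.** A *cell* is a rectangle $A\times B$ that has been read or is currently open. Cells are disjoint and each query lies in exactly one. Given $z$, the likelihood therefore factors over cells.

Give a cell the mean matrix $\lambda S$, where $|\lambda|\le1$, and assume that $|e_{A'}^TSe_{B'}|\le\theta\log^4N$ for every query $A',B'$ in it. Given the entries, the probability of its probe answers is $e^{-V}$, where
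$$V=\sum_{\text{probes}}g\big(\pm(Y_{A'B'}-l)/s\big),\qquad g(x)=\log(1+e^x).$$
Let $R(\lambda)=-\log Ee^{-V}$. If the cell has been read, the expectation is conditional on the value $Y_{AB}=y$.

Varying $\lambda$ translates the entries along $S$, or along its projection orthogonal to $e_Ae_B^T$ for a read cell. This moves each argument of $g$ at speed at most $\varepsilon=2\theta\log^4N/s\lesssim\theta$. Since $0\le g''\le g'\le g$, we have $|V'|\le\varepsilon V$ and $|V''|\le\varepsilon^2V$. Moreover,
$$E[Ve^{-V}]\le Re^{-R},\qquad E[(V+V^2)e^{-V}]\le C(R+R^2)e^{-R}.$$
The first bound is Jensen's inequality. For the second, use $(V+V^2)e^{-V}\le C(1-e^{-V})$ if $R\le1$, and split at $V=4R$ otherwise. It follows that
$$|R'|\le\varepsilon R,\qquad|R''|\le C\varepsilon^2(R+R^2),\qquad R(0)/2\le R(\lambda)\le2R(0).$$

Set $\kappa=R(0)$ for an open cell and $\kappa=1+y^2+R(0)$ for a read cell. Call the cell *tame* if $\kappa\le\log^3N$. Let $\ell(\lambda)$ be its log-likelihood ratio against the null. This is $R(0)-R(\lambda)$, plus the Gaussian log-likelihood ratio of $y$ if the cell has been read.

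Let $\bar W$ be the null conditional mean of the off-diagonal part of $W$ given the transcript. Then $\ell'(0)=\langle S,\bar W_{\rm cell}\rangle$. For a tame cell,
$$|\ell'(0)|\lesssim\theta,\qquad|\ell(\pm1)\mp\ell'(0)|\lesssim\theta^2\kappa,\qquad\|\bar W_{\rm cell}\|_F^2\le2\kappa.\tag{7}$$
The last bound holds because a law with density at most $e^R$ relative to a standard Gaussian has mean of squared norm at most $2R$.

An open cell whose probes are all negative, with total weight $w\le1/2$, has $\kappa\le2w$. After a positive probe,
$$e^{-\kappa}\ge\big(\tfrac12-\Phi(-1)\big)P(s\zeta>\Lambda+2),$$
so $\kappa=O(\log^{5/2}N)$. At a read, the conditional density of $y$ under mean $\lambda S$ is therefore at most
$$\phi(y-\lambda e_A^TSe_B)\exp\big(-R(0)/2+O(\log^{5/2}N)\big),$$
where $R$ refers to the cell after the read. So a read produces an untame cell with negligible probability.

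**Step 2: relative signs.** Enlarge the transcript by revealing the relative sign of the two units at each join. Then $z$ restricted to a unit $U$ equals $\tau_U\xi_U$, where the vector $\xi_U$ is known and the sign $\tau_U$ is not. A join reveals $\rho=\tau_A\tau_{A'}$ and sets $\xi_{A\cup A'}=\xi_A+\rho\xi_{A'}$ and $\tau_{A\cup A'}=\tau_A$.

Let $\mathbb P$ be the law of the enlarged transcript under the alternative. The posterior of $\tau$ is proportional to $\exp(\tau^TJ\tau/2)$, where $J$ has zero diagonal and
$$J_{UU'}=\tfrac12\sum_{\text{cells in }U\times U'}\big(\ell(1)-\ell(-1)\big),$$
with $S$ the restriction of $\theta\xi_U\xi_{U'}^T$ to the cell. Write $\Sigma=(c_{UU'})$ for the posterior mean of $\tau\tau^T$.

Call a state *good* if all cells are tame, all units so far satisfy $|e_A^T\xi_A|\le\log^2N$, and $\|J\|\le1/(4L)$. In a good state, (F3) applied to $J+I/(4L)$ gives
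$$\|\Sigma\|\le1+1/L,\qquad|c_{UU'}|\le1/L\quad(U\ne U').\tag{8}$$

Suppose step $k$ is a query of weight $\pi_k$ on $A,B$, made in a good state with $c_{AB}=c_k$. By (7), given $\tau_A\tau_B=\pm1$, the likelihood ratio of a tame answer against the null is $1\pm\gamma+r_\pm$, with $|\gamma|\lesssim\theta$ and $|r_\pm|\lesssim\theta^2$. For a probe, the positive answer has null probability at most $\min(2\pi_k,1/2)$, and it determines the law of the answer.

Let $\Delta_k$ be one minus the Hellinger affinity between the conditional laws of the answer under $\mathbb P$ and under the null. Let $I_k$ be the conditional mutual information between the answer and $\tau$. It is at most a constant times the squared Hellinger distance between the laws for the two signs. Hence
$$\Delta_k\lesssim\pi_k(\theta^2c_k^2+\theta^4),\qquad I_k\lesssim\pi_k\theta^2.\tag{9}$$

Define a second law $\mathbb Q$ on enlarged transcripts. Answers follow their null conditional laws. At a join, $\rho$ has mean $c_{AA'}$ if the state is good, and mean zero otherwise. Under $\mathbb Q$ the original transcript has exactly its null law.

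**Step 3: under $\mathbb Q$, all states are good with high probability.** Tameness follows from Step 1. By $L$-boundedness, the cells touching a unit $U$ then have $\sum\kappa\lesssim\sqrt N$. By (7), the rows of $\bar W$ indexed by $U$ satisfy $\|\bar W_{U\cdot}\|_F\lesssim N^{1/4}$.

The matrix $\bar W$ is a martingale under the null. Its increment $K_k$ at a query on $A,B$ satisfies $K_k^2\preceq\|K_k\|_F^2\operatorname{diag}(1_{A\cup B})$. Discarding untame reads and recentering has negligible effect. Then (7) gives $\|K_k\|_F\lesssim1$, with conditional second moment $\lesssim\pi_k$. For a probe, this uses that the increment has mean zero and that the positive answer has probability at most $\min(2\pi_k,1/2)$. The predictable variation thus has norm $\lesssim\sqrt N$. By (F4), with high probability at all steps,
$$\|\bar W\|+\max_U\|\bar W_{U\cdot}\|_F\lesssim N^{1/4}.\tag{10}$$

Now condition on the whole original transcript and fix a step. The signs $\rho$ are still drawn sequentially, with conditional means at most $1/L$ in absolute value. Let $F$ be a function of the vectors $(\xi_U)$ at this step that is convex and even in each one separately. We claim that, for independent uniform signs $\epsilon_i$,
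$$EF(\xi)\le EF\big((3u_i\epsilon_i)_{i\le N}\big).\tag{11}$$

To see this, let $\tau,\tau'$ be independent uniform signs, independent of a sign $\rho$ with $|E\rho|\le1/L$. The law of $(\tau,\tau')$ is a mixture of the law of $(\tau,\tau\rho)$, with weight $(1+1/L)^{-1}$, and a centered law. By Jensen's inequality, $(\tau,\tau\rho)$ is dominated in convex order by $(1+1/L)(\tau,\tau')$.

At each earlier step, give every unit $A$ an independent uniform sign and the factor $(1+1/L)^{j}$, where $j$ counts its remaining joins up to the fixed step. Evaluate $F$ on the resulting vector and average over these signs. The convex domination makes this average a supermartingale, and it ends at $F(\xi)$. The initial factors are below 3, and enlarging them only increases the expectation. This proves (11).

Taking $F=\cosh(\lambda e_A^T\xi_A)$ shows that $|e_A^T\xi_A|>\log^2N$ has negligible probability.

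Next, let $J^0$ have zero diagonal and entries $\xi_U^T\bar W\xi_{U'}$. It is affine in each $\xi_U$, and flipping $\xi_U$ preserves its norm. So (11) applies to $\|J^0\|^r$ with $r=\lceil\log N\rceil$, and we may take the signs independent.

A zero-diagonal matrix is four times the average, over random bipartitions of its indices, of its restriction to rows in the first part and columns in the second. It thus suffices to bound $\Xi_1^T\bar W\Xi_2$, where $\Xi_1,\Xi_2$ have as columns the vectors $\xi_U$ of the two parts and are independent. For a fixed matrix $K$, (F5) gives, in $L^r$,
$$\|\Xi_1^TK\|\lesssim\|K\|+\max_U\|K_{U\cdot}\|_F.$$
Apply this to $K=\bar W\Xi_2$, and apply it again to bound $\|K\|=\|\Xi_2^T\bar W\|$. Khintchine's inequality in Euclidean space gives $\|K_{U\cdot}\|_F\lesssim\|\bar W_{U\cdot}\|_F$ in $L^r$. By (10) and Markov's inequality, $\|J^0\|\lesssim N^{1/4}$ at all steps with high probability.

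By (7), $J-\theta J^0$ has absolute row sums $\lesssim\theta^2\sqrt N$. Hence $\|J\|\lesssim\theta N^{1/4}+\theta^2\sqrt N$. For a large enough $C$ in the hypothesis, this gives $\|J\|\le1/(4L)$.

**Step 4: queried correlations are small on average.** Work under $\mathbb P$, and stop at the first bad state or when the scheme halts. Let $\mathcal K$ be the relative entropy of the posterior of $\tau$ from the uniform law. In conditional expectation, a query raises $\mathcal K$ by $I_k$. A join lowers it by $\log2$ minus the entropy of $\rho$, which is at least $c_{AA'}^2/2$. By (9),
$$E\Big[\mathcal K_{\rm end}+\tfrac12\sum_{\text{joins}}c_{AA'}^2\Big]\lesssim N\theta^2.$$

The last step reweights a good posterior by a function of one product $\tau_A\tau_B$. By (8) the density of this reweighting is at most 3, so $\|\Sigma_{\rm end}\|\le6$. For $K=\Sigma_{\rm end}-I$ and a small constant $\lambda>0$, the entropy inequality and (F6) give
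$$\lambda\|K\|_F^2\le\mathcal K_{\rm end}+C\lambda^2\|K\|_F^2.$$
Therefore
$$E\Big[\sum_{\text{final pairs}}c_{UU'}^2+\sum_{\text{joins}}c_{AA'}^2\Big]\lesssim N\theta^2.\tag{12}$$

To transfer this bound to the queried pairs, observe that at a join, for every other unit $B$,
$$E\,c_{A\cup A',B}^2=\sum_{\rho=\pm1}\frac{(c_{AB}+\rho c_{A'B})^2}{2(1+\rho c_{AA'})}\ge\frac{c_{AB}^2+c_{A'B}^2}{1+1/L}.\tag{13}$$
Give each pair a counter $\omega_{AB}$, initially zero. A query adds its weight to the counter of its pair. A join sets $\omega_{A\cup A',B}=(1+1/L)\max(\omega_{AB},\omega_{A'B})$. Each pair receives weight at most $3/2$ and arises through at most $2L$ nested joins, so all counters are $O(L)$.

Correlations of persisting pairs are martingales. Thus, in conditional expectation, a query raises $\sum\omega_{AB}c_{AB}^2$ by at least $\pi_kc_k^2$. By (13), a join lowers it by at most $\omega_{AA'}c_{AA'}^2$. Now (12) gives $E\sum\pi_kc_k^2\lesssim N\theta^2$, and (9) gives
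$$E\sum_k\Delta_k\le(\log N)^{O(1)}N\theta^4+o(1)=o(1).\tag{14}$$

**Step 5: conclusion.** Choose $\delta_N\to0$ such that the left side of (14) is at most $\delta_N^2$. Stop at the first bad state, or just before $\sum\Delta_k$ would exceed $\delta_N$. Joins in good states have the same conditional law under $\mathbb P$ and $\mathbb Q$. The stopped laws therefore have Hellinger affinity at least $1-\delta_N$, and total variation distance at most $\sqrt{2\delta_N}$.

The first kind of stop has probability $o(1)$ under $\mathbb Q$ by Step 3, hence also under $\mathbb P$. The second has probability at most $\delta_N$ under $\mathbb P$ by Markov's inequality, hence $o(1)$ under $\mathbb Q$. So $\mathbb P$ and $\mathbb Q$ are within $o(1)$, and all states are good with high probability under both. ∎

### Proof of Theorem 1

Condition on $d$ and on $u_i=|z_i|$. With high probability all these values are at most $\Lambda$ in absolute value. Take $D\ge5\Lambda$ in Lemma 3 and put $\eta=1/\log N$. We construct a bounded scheme that simulates Ward's algorithm.

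**The scheme.** Call a cluster *small* if its size is at most $\sqrt N$. The units are the maximal small clusters formed so far, so only merges producing small clusters are joins. *Mark* a small cluster once it is exceptional or has size at least $\sqrt N/D^2$. The scheme follows four rules.

1. Read every open pair of marked units.
2. For each open pair of alive small clusters, schedule a probe at level $t_{AB}-2\eta$ when they are first alive together, and whenever $t_{AB}$ reaches a multiple of $\eta$. Skip these probes while $t_{AB}>\Lambda+1$. Read the pair after a positive answer.
3. Replace a probe by a read if it would bring the total probe weight inside its rectangle above $1/4$. After a join, read each open pair whose total exceeds $1/4$.
4. Just before joining $A,A'$, for each $B$ such that exactly one of $(A,B)$ and $(A',B)$ is closed, read the other.

*Ignore* an alive pair $A,B$ if $B$ is small and unmarked and $a+b>\sqrt N$. Advance the clock, and merge a pair that is not ignored when its value $Y_{AB}$ is known and its threshold reaches that value.

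Large clusters are then unions of marked units. So every pair that is not ignored either has a known value or is an open pair of small clusters. The scheme halts early if its simulated tree violates Lemma 3(a) or (b), or just before it would cease to be $L$-bounded.

**Correctness.** With high probability, all probes have $|s\zeta|<\eta$. Suppose also that $Y_{AB}\le\Lambda$ for each alive pair with a small member. We check that the simulation misses no merge.

An open pair cannot merge before its first probe, since its threshold exceeds $\Lambda$ until then. A negative probe shows $Y_{AB}<t_{AB}-\eta$, so the pair cannot merge before its next probe. For an ignored pair, $r^2=a/b>D^2-1$, $x_B>1/2$ and $x_A\ge-D$. By (1),
$$t_{AB}\ge\frac r4-\frac D{2r}>\Lambda+1,$$
so it cannot merge either. Under the null, the supposition holds with high probability by (5).

**No early halt under the null.** Each pair has $\lesssim1$ scheduled probes, since a probe at a nonpositive level becomes a read. A probe scheduled at threshold $t\le\Lambda+1$ has weight at most
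$$\bar\Phi(t-3\eta)+N^{-10}\le2\bar\Phi(t^*_{AB})+N^{-10}.$$
By Lemma 3(a) and (c), the scheduled probes touching a final unit $U$ have total weight $\lesssim|U|$. Reads under rule 3 can be charged to disjoint groups of these probes, each of weight above $1/4$. So $\lesssim|U|$ of them touch $U$.

A probe of weight $\pi$ is positive with conditional probability at most $2\pi$. The exponential supermartingale bound shows that, with high probability, every cluster takes part in at most $4\sum\pi+3\log N$ positive probes, where the sum is over its own probes. So $\lesssim|U|$ reads under rule 2 touch $U$.

By Lemma 3, there are $\lesssim\sqrt N$ marked clusters in all, and $\lesssim1$ inside $U$. Rule 1 thus makes $\lesssim N$ reads, of which $\lesssim\sqrt N$ touch $U$.

Charge each read under rule 4 to a read under rules 1–3 inside the companion closed rectangle. The two reads touch the same final units, and each read is charged at most $2D$ times.

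Hence, if $L$ is a large enough power of $\log N$, the scheme outputs the true dendrogram with high probability under the null.

**The alternative.** By Proposition 1, the transcript under the alternative is within $o(1)$ of its null law. So an early halt is again improbable, and all units have $|m_A|\le\log^2N$ with high probability.

A simulated large cluster is a union of $\lesssim\sqrt N$ units, so Cauchy–Schwarz gives $|m_A|\lesssim N^{1/4}$. For large $C$, every simulated pair with a small member therefore has $\theta|m_Am_B|\le\Lambda/2$. As long as the simulation agrees with Ward's algorithm, (5) gives $Y_{AB}\le\Lambda$ for these pairs, and the correctness argument shows that the agreement continues. The conditional law of the dendrogram is thus within $o(1)$ of its null law given $d$.

**The diagonal.** Under $P_{\rm mix}$, the vector $d$ has its null law. Under $P_{\rm fit}$, $d_i=W_{ii}+\theta(z_i^2-1)$. Conditionally on $|z_i|\le\Lambda$, its $\chi^2$ divergence from $\mathcal N(0,2)$ is
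$$E\exp\big(\theta^2(z_1^2-1)(z_2^2-1)/2\big)-1=O(\theta^4+N^{-10})=o(1/N).$$
So the laws of $d$ are within $o(1)$. For $\mathcal T^\circ$ the diagonal is identically zero. Lemma 1 completes the proof. ∎

### Proof of Theorem 2

By Lemma 2, given $z$, $d$ and the history, alive singletons $i,j$ merge at rate $\psi(t_{ij}-\theta z_iz_j)$. We have
$$\psi'=-\psi(t+\psi),\qquad\psi''=\psi\,[(t+\psi)(t+2\psi)-1],$$
so $\psi''\ge|\psi'|\ge\phi$ on $[2,\infty)$. Within $[2,3\Lambda]$, the functions $\phi$ and $\psi'$ vary by factors $1+o(1)$ over distances $O(1/\log N)$. In particular, the nonzero weights $w_{ij}$ are $1+o(1)$.

Under the null, $\Gamma$ is the final value of a martingale with variance $O(N)$. The size of the test therefore tends to zero.

Under $P_{\rm mix}$, $\Gamma$ is a martingale of variance $O(N)$ plus a drift. In an active bin with $n$ alive singletons, $\sum_{i<j}z_iz_j\ge-n/2$ and $n\theta\to\infty$. By Taylor's theorem, this bin contributes drift at rate at least
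$$|\psi'(x)|\sum_{i<j}\big(\theta z_iz_j+\theta^2/3\big)\ge\theta^2n^2\phi(x)/7.$$
The total drift is thus at least $\theta^2\mathcal A/7$, where $\mathcal A=\int\sum_{\text{active bins}}n^2\phi(x)\,dh$.

Cherries between two active bins, equal or not, occur at rate at most
$$Cnn'\phi\big(\tfrac{x+x'}2\big)\le Ce^{\beta^2/2}nn'\sqrt{\phi(x)\phi(x')}\lesssim n^2\phi(x)+n'^2\phi(x').$$
The compensator of their number is therefore $\lesssim\mathcal A$, and their number differs from its compensator by $O_P(\sqrt N)$. We show that with high probability there are at least $cN/\log N$ such cherries.

By a union bound, every set of $C\log N$ indices contains a pair with $G_{ij}>5$. So at any time, fewer than $C\log N$ alive singletons have $x_i\le5$. A singleton that dies with $x_i\le4$ was alive with $x_i\in(4,5]$ at one of $O(\Lambda)$ integer times. Hence only $\lesssim1$ singletons die this way.

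Another union bound gives $M_A\ge-C\sqrt{a\log N}$ for all sets $A$. If a singleton with $x_i>4$ merges with $A$, then $h\le\Lambda$, and (1) and (5) give
$$2\sqrt a-C\Lambda\le t_{A\{i\}}\le\theta\sqrt a+\Lambda/2.$$
So $a=O(\log N)$. All but $\lesssim1$ observations thus lie in clusters of size between 2 and $C\log N$. The maximal such clusters are disjoint and each contains a cherry, so there are at least $cN/\log N$ cherries.

Only $O_P(N/\log^2N)$ indices have $|d_i|>\beta$. Only $\lesssim\sqrt N$ singletons die while their bin holds fewer than $\sqrt N$. Discard the cherries involving these, or involving a singleton with $x_i\le4$. Each remaining cherry has $x_i,x_j>4$ and $x_i+x_j=2G_{ij}\le2\Lambda$, so both its bins are active.

It follows that $N\lesssim\mathcal A$ with high probability. For large $C$ the drift exceeds $2\sqrt N\log N$, and the power tends to one.

Finally, for $\mathcal T^+$ the statistic $\sum_id_i^2$ has variance $O(N)$. Its mean is $2N$ under $P_0$ and $P_{\rm mix}$, and $2N(1+\theta^2)$ under $P_{\rm fit}$. The cutoff $2N+\sqrt N\log N$ separates these cases. Lemma 1 transfers all conclusions to the original data. ∎

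## References

Bhattacharya, B. B. (2020). Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. *Ann. Statist.* 48.

Borysov, P., Hannig, J. and Marron, J. S. (2014). Asymptotics of hierarchical clustering for growing dimension. *J. Multivariate Anal.* 124.

Bubeck, S., Ding, J., Eldan, R. and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49.

Chakravarti, P., Balakrishnan, S. and Wasserman, L. (2019). Gaussian mixture clustering using relative tests of fit. arXiv:1910.02566.

Egashira, K., Yata, K. and Aoshima, M. (2024). Asymptotic properties of hierarchical clustering in high-dimensional settings. *J. Multivariate Anal.* 199.

Eldan, R., Koehler, F. and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* 182.

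Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

Gao, L. L., Bien, J. and Witten, D. (2024). Selective inference for hierarchical clustering. *J. Amer. Statist. Assoc.* 119.

Großwendt, A., Röglin, H. and Schmidt, M. (2019). Analysis of Ward's method. arXiv:1907.05094.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.

Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.* 28.

Kimes, P. K., Liu, Y., Hayes, D. N. and Marron, J. S. (2014). Statistical significance for hierarchical clustering. arXiv:1411.5259.

Lederman, R. R., Silva-Sánchez, D., Chen, Z., Mordant, G., Balanov, A. and Bendory, T. (2026). The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.

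Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* American Mathematical Society.

Liu, Y., Hayes, D. N., Nobel, A. and Marron, J. S. (2008). Statistical significance of clustering for high-dimension, low-sample size data. *J. Amer. Statist. Assoc.* 103.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.* 46.

Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

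Zhao, J., Hao, Y. and Rashtchian, C. (2020). Unsupervised embedding of hierarchical structure in Euclidean space. arXiv:2010.16055.
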